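\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Att}{\mathrm{Att}}

\title{When accuracy forces a neural network to reveal its motifs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpretable networks for regulatory genomics are built so that binding motifs can be read from their filters. Existing theory shows that such a network \textit{can} store the true motifs. We determine when it \textit{must}. Consider a convolutional scanner followed by $H$ adaptive single-query attention heads, as in the ARGMINN architecture, and suppose that the network stays accurate when noise of relative size $\sigma$ is added to the heads. If different filters are never active together and $H/\sigma$ is below a threshold linear in the sequence length, then every network which recognizes a regulatory rule encodes the rule's freely placed motifs exactly. This holds for any syntax, depth, and training procedure. The order of the threshold is optimal: above it, a generic filter unrelated to the motif does equally well. When accuracy is only required on random backgrounds, we bound the distance between a motif and its closest filter. The architecture contributes $\ln(H/\sigma)$ to this bound, and the coefficient of that term cannot be improved. For arbitrary local encoders, the same argument forces each binding site to be linearly separable from all non-sites.
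\end{abstract}

\section{Introduction}

Regulatory proteins bind short DNA patterns called motifs, and the arrangement of these motifs (their syntax) determines what a sequence does. Neural networks predict regulatory activity well, but scientists usually train them in order to discover the motifs. The simplest way to do so is to inspect the first-layer filters. This often fails, because a network can spread one motif over many filters and reassemble it in later layers \citep{Koo2019}.

\citet{Tseng2024} designed ARGMINN to prevent this. Its filters are penalized for firing together, and they are read by attention heads which each issue a single query. In experiments, the filters become known motifs. The accompanying theorem, however, is an existence statement: it places the true motifs in the filters and builds a correct network around them. A scientist who reads an unfamiliar motif from a trained network needs the converse. \textit{Does every accurate network of this kind have the true motifs in its filters?}

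In this work, we show that the answer is governed by one number, $H/\sigma$. Here $H$ is the total number of heads, and $\sigma$ is the amount of noise on their outputs which the network tolerates. In Section \ref{sec:arch}, we define the class of networks. In Section \ref{sec:theory}, we give four results for sequences of length $\ell$: \textbf{1)} below a threshold of order $\ell$, correctness forces the filters to encode freely placed motifs \textit{exactly}; \textbf{2)} above a threshold of the same order, the filters of a correct network can be arbitrary; \textbf{3)} on random backgrounds, average accuracy forces the filter weights to approximate the motifs, with an error to which the architecture contributes $\ln(H/\sigma)$; and \textbf{4)} this error is attained.

The reason is competition for attention. A binding site can affect a noise-tolerant network only if it receives attention. A head cannot favor the site over look-alikes which the filters score equally well, and a few heads cannot attend to all the look-alikes in a long sequence. The filters must therefore tell the two apart.

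\section{Related Work}

\citet{Koo2019} found experimentally that filters learn whole motifs when large pooling windows keep later layers from assembling fragments. \citet{Ghotra2021} extended this observation to networks with attention. Our results prove a quantitative form of this principle, and include max pooling as a special case.

The closest theoretical result is the Motif Identifiability Theorem of \citet{Gupta2026}. Under separation, sufficiency, and necessity assumptions on the motifs, it shows that an accurate model locates them, provided that its local encoder has binary outputs with exactly the true motif density. It permits any downstream network and makes no claim about parameters. We restrict the downstream network instead. In return, activations may be real-valued and dense, the true density is not needed, and the conclusion concerns the weights themselves.

\citet{Saurez2026} argue that architecture forces linear representations of features which are decoded through a linear interface. In our setting, the computation between and after heads is arbitrary, and linear separability is a conclusion.

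Attention weights need not explain a prediction \citep{Jain2019}. Bounds on the influence of a token in terms of attention appear in \citet{Hahn2020} and \citet{Hahn2024}. Our Lemma \ref{lem:att} is a bound of this type, proved in the manner of the hybrid arguments of query complexity \citep{Bennett1997}. The main new step is Lemma \ref{lem:compete}, which connects influence to a softened form of halfspace depth \citep{Tukey1975}. To pass from filter hits to filter weights, we use exponential tilting, an idea which goes back to \citet{Csiszar1984} in conditional limit theorems and to \citet{Berg1987} for binding sites.

\section{Single-Query Architecture}
\label{sec:arch}

The input is a sequence $S\in\Sigma^\ell$ over a finite alphabet. We write $S_j$ for its window of width $w$ starting at position $j$, and $\TV$ for total variation distance.

\subsection{Module 1: Motif Scanners}

A \textit{scanner} is any map $A:\Sigma^w\to\R^F$. It is \textit{convolutional} if it consists of $F$ filters
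\begin{equation}
A_f(\xi)=\max\{0,\,W_f(\xi)+\beta_f\},\qquad W_f(\xi)=\sum_{t=1}^w W_f[t,\xi[t]].
\end{equation}
A window $\xi$ is \textit{silent} if $A(\xi)=0$. A convolutional scanner is \textit{exclusive} if no window activates two filters.

Exclusivity is one of the aims of ARGMINN's overlap loss $\mathcal L_o$. That loss is a sum of non-negative terms, which include $A_f(S_j)\Vert W_f\Vert_1\Vert W_{f^*}\Vert_1$ for each position $j$ and each filter $f$ other than the most active filter $f^*$ at $j$. Thus, non-zero filters whose loss vanishes on all inputs are exclusive. Section \ref{sec:random} also allows a small positive loss.

\subsection{Module 2: Syntax Builder}

The scanner is followed by $H$ heads, counted over all layers and taken in order. Head $h$ sees the messages $\tau_1,\ldots,\tau_{h-1}$ of the earlier heads. As an arbitrary function of them, it chooses a query $u_h\in\R^F$ and positional scores $g_{h,j}\in\R$, and forms the attention distribution
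\begin{equation}
\label{eq:att}
a_h(j)\propto\exp\big(g_{h,j}+u_h\cdot A(S_j)\big).
\end{equation}
We regard $a_h$ as a distribution on the pairs $(j,S_j)$. The head emits a random message $\tau_h$ whose law is determined by $a_h$ and the earlier messages. The binary prediction is any function of the transcript $\tau=(\tau_1,\ldots,\tau_H)$, and $\hat y(S)$ is the probability that it equals 1.

ARGMINN has this form, since its queries come from a memory stream and its keys are linear in the original activations and positional encodings. We place no restriction on the memory, the MLPs, or the encodings.

For $0<\sigma\le1$, the network is \textit{$\sigma$-stable} if, for every head and all earlier messages, moving the attention distribution by $\varepsilon$ in $\TV$ moves the law of the message by at most $\varepsilon/\sigma$. There are two main examples.

\textbf{Soft attention with noise.} A head returns the attention-weighted average of its value vectors, plus independent Gaussian noise of standard deviation $\sigma\Delta$ in each coordinate, where $\Delta$ is the diameter of its set of possible values. This is $\sigma$-stable. Indeed, the average moves by at most $\varepsilon\Delta$, and the $\TV$ between two such Gaussians is at most the distance between their means divided by $\sigma\Delta$.

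\textbf{Hard attention.} A head samples a position from $a_h$ and returns any information about that position and its window. This is $1$-stable.

For a deterministic network, the noise is simply a test, and it does not touch the filters. For example, suppose the output logit has margin 1 and is $\Lambda$-Lipschitz in perturbations of the $d$ head-output coordinates, each measured in units of its $\Delta$. By Markov's inequality, noise with $\sigma\le1/(2\Lambda\sqrt d)$ preserves the prediction with probability at least $3/4$.

\section{Theoretical results}
\label{sec:theory}

In this section, we state our results and describe the ideas behind them. Complete proofs are in Appendix \ref{app:proofs}.

\subsection{Exact motif discovery}

The \textit{motifs} are disjoint non-empty subsets of $\Sigma^k$. Their elements are \textit{sites}, and all other $k$-letter words are \textit{non-sites}. A \textit{rule} is any binary label on $\Sigma^\ell$ which depends only on which sites occur at which positions. A network \textit{recognizes} the rule if it is correct with probability at least $2/3$ on every input. We assume that some \textit{spacer} letter neither begins nor ends any site. The masked base \texttt{N} is always available for this purpose.

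A \textit{slot} is an interval of $k$ spacers. We call a site $x$ \textit{$n$-mobile} if some sequence has $n$ disjoint slots such that writing $x$ into any one of them changes the label. Each slot must be flanked on both sides by $\max\{k,w\}-1$ spacers which belong to no slot. For example, consider a fixed rule which depends only on the left-to-right list of motifs in the sequence. If a motif ever affects this rule, then all its sites are $n$-mobile with $n\ge\ell/(2\max\{k,w\})-O(1)$.

Let $s=\max\{w-k+1,0\}$ be the number of ways to fit a site inside a window. For $0\le a<s$ and $z\in\Sigma^k$, let $[z]_a$ be the window consisting of $a$ spacers, then $z$, then spacers. Columns $a+1,\ldots,a+k$ of a filter form a \textit{slice}, which scores $k$-letter words additively.

\begin{theorem}
\label{thm:exact}
Suppose that a $\sigma$-stable network with $H$ heads recognizes a rule, and let $x$ be an $n$-mobile site.
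\begin{enumerate}
\item[(a)] Let the scanner be arbitrary. If
$$\frac H\sigma<\frac{n}{24\,((F+1)s+2)},$$
then $w\ge k$, and there are an offset $a$ and a vector $u$ such that $u\cdot A([x]_a)>u\cdot A([z]_a)$ for every non-site $z$.
\item[(b)] Let the scanner be convolutional and exclusive, with the all-spacer window silent. If
$$\frac H\sigma<\frac{n}{24\,(s+3)},$$
then a slice of a single filter scores $x$ strictly higher than every non-site.
\end{enumerate}
\end{theorem}

Say that a slice \textit{calls} a word if it scores that word above every non-site. Part (b) then gives the correspondence between filters and motifs for which ARGMINN was designed.

\begin{corollary}
\label{cor:mono}
Suppose that the hypotheses of Theorem \ref{thm:exact}(b) hold for every site, and that sites of different motifs differ in at least two letters. Then no slice calls sites of two motifs, and each motif is exactly the set of words called by some collection of slices. In particular, a motif with one site is the unique highest-scoring word of a slice. If $w=k$ and there are as many filters as motifs, then filters and motifs are in bijection, and each filter calls exactly its motif.
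\end{corollary}

The same proof gives the pooling principle of \citet{Koo2019}, with no assumption on overlap or silence.

\begin{corollary}
\label{cor:pool}
Suppose that a rule is computed by a convolutional scanner, followed by max pooling of each filter with $H$ pooled values in total, followed by any function. If $H<n/(24(Fs+2))$, then every $n$-mobile site is called by a slice.
\end{corollary}

To prove Theorem \ref{thm:exact}, we suppose that its conclusion fails and extract a short list of non-sites which, for every query, includes one that scores at least as high as $x$. We fill the slots with these decoys at random. The label is unchanged, and a typical slot receives total attention at most $H/n$. The difficulty is adaptivity: early heads might locate the true site and direct later heads to it. We show that this requires attention which the decoys would also have received, so the bound loses nothing with depth.

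The hypotheses can be met by small networks. For motifs defined by thresholded weight matrices, any Boolean function of their presence is recognized with one filter and one head per motif, and with $\sigma$ independent of $\ell$. Exclusivity cannot be dropped from (b). Two filters can detect the two halves of a site within one window, and a single head which attends to their sum then detects the whole site at constant noise.

Finally, part (a) limits expressivity. If $w<k$, then $H/\sigma\ge n/48$. This applies to two half-sites at a fixed spacing which do not fit in one window.

\subsection{Arbitrary filters above the threshold}

Our constructions use one-hot positional encodings and an unrestricted ReLU MLP, as does the expressivity proof of \citet{Tseng2024}, together with Gaussian noise on the heads.

\begin{theorem}
\label{thm:arbitrary}
Fix a word $x\in\Sigma^w$ and any single filter whose activation on $x$ differs from its activation on every other window. There is a constant $C$ such that, for all $\ell$ and $1\le m\le\ell-w+1$, a one-layer ARGMINN with only this filter recognizes the rule ``$S$ contains $x$'' with
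$$H\le Cm,\qquad \sigma=\frac{m}{C\ell\sqrt{\ln(2m)}}.$$
\end{theorem}

Encode \texttt{N} by the zero vector, and take generic positive weights with zero bias. Such a filter satisfies the hypothesis whichever word it favors. It is also silent on spacers, and its overlap loss is zero. With $m=1$ we have $H/\sigma=O(\ell)$. Thus, for fixed widths, \emph{the threshold for guaranteed interpretability is $H/\sigma=\Theta(\ell)$}. Larger values of $m$ show that heads and precision are interchangeable up to a factor of $\sqrt{\ln (2m)}$.

\subsection{Motif discovery and instance calling on random backgrounds}
\label{sec:random}

Trained networks are accurate only on average, so we now drop both worst-case correctness and the spacer. Let $\pi$ be a base composition with $\eta=\min_a\pi(a)>0$, and let $\mu$ be the law of independent letters from $\pi$, for words of any length. Put $b=k+w-1$.

\textbf{Insertion experiments.} First draw a context from any distribution. The context specifies $n$ candidate positions $i$, with blocks $B_i=[i-w+1,\,i+k+w-2]$ inside the sequence, and all letters outside these blocks. It may contain other motifs. Fill the union of the blocks with background letters to obtain $S$. Then write an independent instance $X\sim\nu$ of length $k$ at a uniformly random candidate to obtain $S'$. The \textit{effect} of the motif is
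$$\gamma=\E\,|\hat y(S')-\hat y(S)|.$$
A network which classifies $S$ against $S'$ with balanced accuracy $(1+\gamma_0)/2$ has effect at least $\gamma_0$. Similar experiments are used in global importance analysis \citep{Koo2021}.

\textbf{Reading a filter.} A \textit{threshold set} is a non-empty set $T=\{\xi:W(\xi)\ge t_0\}$ for an additive score $W$. Its \textit{logo} is the position frequency matrix (PFM)
\begin{equation}
\label{eq:logo}
Q[t,a]\propto\pi(a)\,e^{\lambda W[t,a]},
\end{equation}
viewed as a product distribution, where $\lambda\ge0$ is the smallest value with $Q(T)\ge1/2$. Given a budget $K$, the \textit{hits} of filter $f$ are
$$T_f=\{\xi:\ \mu(W_f\ge W_f(\xi))\le K/n\}.$$
Thus, $n$ background windows contain at most $K$ hits of $f$ on average. If $T_f$ is non-empty, we write $Q_f$ for its logo. This is a column-wise softmax of the weights, computed without knowledge of the motif.

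\textbf{Comparing motifs.} We pad two PFMs with background columns and minimize over their alignments:
\begin{equation}
D(P,Q)=\min_{\text{alignments}}\ -2\sum_t\ln\sum_a\sqrt{P[t,a]\,Q[t,a]}.
\end{equation}
This is a R\'enyi divergence of order $1/2$. At the best alignment, it is at least $\sum_{t,a}(\sqrt{P[t,a]}-\sqrt{Q[t,a]})^2$.

Given $\delta>0$, we say that $\nu$ has PFM $P$ and \textit{information at most $I$} if
\begin{equation}
\label{eq:info}
\nu(X)^2\le e^{I}P(X)\mu(X)\quad\text{with probability at least }1-\delta.
\end{equation}
This covers both usual models of a motif. If instances are sampled from $P$, then $I$ may be the $(1-\delta)$-quantile of their log-odds score. If they are background words conditioned on a threshold set $M$, then $P$ may be the logo of $M$, with $I=\ln(4k/(\eta\mu(M)))$ by Lemma \ref{lem:tilt}.

\textbf{Approximate exclusivity.} Let $U\in(0,\infty]$ bound the absolute values of all query coordinates. A window is a \textit{collision} if its activations, omitting one largest, sum to more than $1/U$. If $U<\infty$ and every filter has $\Vert W_f\Vert_1\ge\kappa>0$, then a sequence has at most $U\mathcal L_o/\kappa^2$ collisions.

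\begin{theorem}
\label{thm:random}
Consider a $\sigma$-stable network with $H$ heads and a convolutional scanner, and an insertion experiment with effect $\gamma$. Let $0<\delta\le\gamma/4$ and $K=180\,bH/(\sigma\delta)$. Suppose that a background window is silent with probability at least $K/n$, that $S$ has at most one collision on average, and that $S'$ contains a collision with probability at most $\delta$. Then:
\begin{enumerate}
\item[(a)] With probability at least $\gamma-2\delta$, the inserted instance overlaps a hit of some filter.
\item[(b)] The windows which overlap the instance receive expected total attention at least $\sigma\gamma-bH/n$.
\item[(c)] If $\nu$ has PFM $P$ and information at most $I$, then some filter satisfies
\begin{equation}
\label{eq:main}
D(P,Q_f)\ \le\ (I-\ln n)+\ln\frac H\sigma+\ln\frac{720\,b^4F^2}{\eta\,\delta^3}.
\end{equation}
\end{enumerate}
\end{theorem}

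The first term is information which the task does not require. For example, a filter needs only $\log_4n+O(1)$ letters of a long word to find it in a uniform background. This term is small when a motif has about the information needed to locate it, which is the regime studied by \citet{Schneider1986}. In that regime, the motif is recovered whatever its syntax.

\begin{corollary}
\label{cor:labels}
Let $\ell\to\infty$ with $\pi$ fixed and $k,w,F\le(\log\ell)^{O(1)}$. Let $S\sim\mu$, and let $y:\Sigma^\ell\to[0,1]$ be any target. Let $M\subseteq\Sigma^k$ be a threshold set with logo $P$ and $\mu(M)=\Omega(1/\ell)$. Suppose that inserting $X\sim\mu(\cdot\mid M)$ at a uniformly random position changes $y$ by $\Omega(1)$ in expected absolute value.

Consider any $\sigma$-stable network with a convolutional scanner, $H/\sigma=\ell^{o(1)}$, and a constant fraction of silent windows. If $\E(\hat y(S)-y(S))^2$ and the expected number of collisions are both $o(1/k)$, then, for a suitable constant $\delta$, some filter satisfies
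$$D(P,Q_f)\le\ln(H/\sigma)+O(\log\log\ell)=o(\log\ell).$$
\end{corollary}

A motif which occurs $\Theta(1)$ times per sequence carries about $\ln\ell$ nats, so the error is a vanishing fraction of its information.

\subsection{Optimality of the error bound}

\begin{theorem}
\label{thm:tight}
Take a uniform DNA background, $w=k$, and $n=4^{k-4}$ consecutive candidates in a sequence of length $n+3k-3$. Let $\nu=P$ be the point mass on $\texttt{CA}^{k-1}$, so that $I-\ln n=\ln256$. For large $k$ and $2\le r\le k/2$, there is a one-filter, one-layer ARGMINN with effect at least $0.9$ for each of the following budgets:
\begin{enumerate}
\item[(a)] $H\le3\cdot4^r$ and $1/\sigma=O(r^{3/2})$;
\item[(b)] $H=1$ and $1/\sigma=100\cdot7^r$.
\end{enumerate}
Both networks satisfy the hypotheses of Theorem \ref{thm:random} with $\delta=1/5$. For every $\lambda\ge0$ in Equation \ref{eq:logo}, their filters have $D(P,Q)\ge(r-1)\ln4$.
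\end{theorem}

In (a), the error is at least $\ln(H/\sigma)-O(\log k)$, which matches Equation \ref{eq:main} up to an additive $O(\log k)$. In (b), a single head hides $\log_7(4)\ln(1/\sigma)-O(1)$ nats by reading the motif from the parity of its softmax denominator. Some assumption on noise tolerance is therefore necessary.

\section{Discussion}

These results give separate roles to the two components of ARGMINN. Single-query attention forces each site to be linearly separable at one position. The overlap penalty then makes the separating direction a single filter. A third condition, tolerance to noise on the heads, is also needed. It can be measured on held-out data, and the theorems suggest imposing it during training.

The guarantees concern long sequences. For $w=k=10$ and a freely placed motif, Theorem \ref{thm:exact}(b) allows $H/\sigma$ up to roughly $\ell/1800$. This is about 270 at 500 kb, but it says nothing at the 500 bp used by \citet{Tseng2024}. We also do not show that gradient descent finds an accurate network, that unused or duplicate filters disappear, or that the syntax can be read from the MLPs. Theorem \ref{thm:random} assumes independent background letters near the insertion. Lemma \ref{lem:compete} holds for any sequence distribution, and may be a starting point for treating repeats and other features of real genomes.

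\appendix

\section{Supplementary Proofs}
\label{app:proofs}

\subsection{Two lemmas on attention}

Throughout this subsection, the network is $\sigma$-stable and its scanner is arbitrary. A transcript $\tau$ fixes all queries and positional scores. With these fixed, let $a_h(S,J)$ be the attention which head $h$ gives to a set $J$ of positions on input $S$. It depends on $\tau$ only through $\tau_1,\ldots,\tau_{h-1}$. We write $\tau\sim S$ for the transcript of a run on $S$, and define
$$\Att(S,J)=\E_{\tau\sim S}\sum_h a_h(S,J).$$
For fixed sequences $S$ and $S'$, let $\TV(S,S')$ be the distance between the laws of their transcripts. It is at least $|\hat y(S)-\hat y(S')|$.

\begin{lemma}
\label{lem:att}
Suppose that $S_j=S'_j$ for all $j\notin J$, and put $d_h=(a_h(S,J)+a_h(S',J))/\sigma$. Then
\begin{align}
\TV(S,S')&\le\big(\Att(S,J)+\Att(S',J)\big)/\sigma,\label{eq:two}\\
\TV(S,S')&\le2\,\E_{\tau\sim S}\min\Big\{1,\sum_hd_h\Big\}.\label{eq:one}
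\end{align}
\end{lemma}

\begin{proof}
Given the same earlier messages, the two attention distributions are proportional outside $J$. Their distance is therefore at most $\max\{a_h(S,J),a_h(S',J)\}$. By stability, we can couple the runs so that, if they agree before head $h$, they separate at head $h$ with conditional probability at most $d_h$.

The probability of separating is then at most $\sum_h\E[d_h\,\mathbf 1(\text{the runs agree before }h)]$. On this event, we may evaluate $a_h(S,J)$ on the first run and $a_h(S',J)$ on the second. Dropping the indicator gives (\ref{eq:two}).

For (\ref{eq:one}), evaluate every $d_h$ on the first run, and put $d_{\le h}=d_1+\cdots+d_h$. This quantity is determined before message $h$ is drawn. The probability of separating is thus at most
$$\E\sum_hd_h\,\mathbf 1(d_{\le h}\le1)+\Pr(d_{\le H}>1).$$
Each of the two terms is at most $\E\min\{1,d_{\le H}\}$.
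\end{proof}

For the next lemma, let $S$ have any distribution. Fix $n$ positions $i$ and blocks $B_i\supseteq[i,i+k-1]$ such that each window meets at most $c$ blocks. Let $J_i$ index the windows which meet $[i,i+k-1]$, and let $J_i^+\supseteq J_i$ index those which meet $B_i$.

Choose $i$ uniformly and independently of $S$. Let $S'$ be any random sequence which agrees with $S$ outside $[i,i+k-1]$. Let $\tilde S$ be obtained from $S$ by freshly redrawing $B_i$ from its conditional law given the other letters. We call $(S,i,S')$ \textit{$\theta$-ordinary} if, for every $j\in J_i$ and every query $u$ which the network can produce,
\begin{equation}
\label{eq:ordinary}
\E_{\tilde S}\min\Big\{1,\ e^{u\cdot(A(\tilde S_j)-A(S'_j))}\Big\}\ge\theta.
\end{equation}

\begin{lemma}
\label{lem:compete}
For $0<\theta\le1$,
$$\E\big[\TV(S,S')\,\mathbf 1(\theta\text{-ordinary})\big]\le\frac{8cH}{\sigma\theta n}.$$
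\end{lemma}

\begin{proof}
Fix an ordinary triple, and write $J=J_i$ and $J^+=J_i^+$.

\textbf{Comparison along a fixed transcript.} Fix $\tau$. For a sequence $V$ which agrees with $S$ outside $B_i$, put
$$e_{h,j}(V)=e^{g_{h,j}+u_h\cdot A(V_j)},\qquad Z_h(V)=\sum_{j\in J}e_{h,j}(V),\qquad O_h=\sum_{j\notin J^+}e_{h,j}(V).$$
The sum $O_h$ does not depend on $V$. Define
$$\alpha_h(V)=\frac{Z_h(V)}{O_h+Z_h(V)},\qquad G(\tau,V)=\min\Big\{1,\frac1\sigma\sum_h\alpha_h(V)\Big\},$$
and note that
\begin{equation}
\label{eq:sandwich}
a_h(V,J)\le\alpha_h(V)\le a_h(V,J^+).
\end{equation}
Now let
$$m_h=\sum_{j\in J}\frac{e_{h,j}(S')}{Z_h(S')}\min\Big\{1,\frac{e_{h,j}(\tilde S)}{e_{h,j}(S')}\Big\}\in[0,1].$$
Then $Z_h(\tilde S)\ge m_hZ_h(S')$, and $\E_{\tilde S}\,m_h\ge\theta$ by (\ref{eq:ordinary}). Since $m_h\le1$, the first inequality gives $\alpha_h(\tilde S)\ge m_h\alpha_h(S')$.

Let $\bar m$ be the average of the $m_h$ with weights proportional to $\alpha_h(S')$. These weights do not depend on $\tilde S$, so $\E_{\tilde S}\,\bar m\ge\theta$. Since $\bar m\le1$, we also have $G(\tau,\tilde S)\ge\bar m\,G(\tau,S')$. Hence, for every transcript,
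$$G(\tau,S')\le\theta^{-1}\E_{\tilde S}\,G(\tau,\tilde S).$$
Together with (\ref{eq:one}) and (\ref{eq:sandwich}), this gives
\begin{equation}
\label{eq:step}
\TV(S,S')\le\frac2\sigma\Att(S,J^+)+\frac2\theta\,\E_{\tilde S}\,\E_{\tau\sim S}\,G(\tau,\tilde S).
\end{equation}

\textbf{Changing the run.} The last term evaluates $\tilde S$ with queries produced on $S$. Because $0\le G\le1$, we may replace $\tau\sim S$ by $\tau\sim\tilde S$ at a cost of $\TV(S,\tilde S)$. By (\ref{eq:sandwich}) and then (\ref{eq:two}),
$$\E_{\tau\sim S}\,G(\tau,\tilde S)\le\TV(S,\tilde S)+\frac{\Att(\tilde S,J^+)}\sigma\le\frac{\Att(S,J^+)+2\Att(\tilde S,J^+)}\sigma.$$

\textbf{Averaging.} Substitute this into (\ref{eq:step}). The resulting bound is non-negative and does not involve $S'$, so we may average it over all $S$ and $i$. Each head distributes one unit of attention, and each position belongs to at most $c$ of the sets $J_i^+$. Thus $\E\,\Att(S,J_i^+)\le cH/n$. Given $i$, the sequence $\tilde S$ has the same law as $S$, so it satisfies the same bound. The total is at most $(2+6/\theta)\,cH/(\sigma n)\le8cH/(\sigma\theta n)$.
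\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

\textbf{Decoy lists}

Take a sequence with $n$ slots which witnesses the mobility of $x$. A window which meets a slot contains only letters of that slot and flanking spacers. We call a list of $R$ non-sites a \textit{decoy list} if the following holds: for each position of such a window relative to the slot, and each possible query $u$, some member of the list gives at least as large a value of $u\cdot A$ as $x$ does when written in the slot.

We claim that the existence of a decoy list implies
\begin{equation}
\label{eq:decoy}
H/\sigma\ge n/(24R).
\end{equation}
Form $S$ by filling the slots with independent uniform members of the list. Form $S'$ by overwriting a random slot with $x$. An interval of length $k$ which meets a slot without being equal to it begins or ends with a spacer, so it is never a site. Thus the decoys do not change the occurrences of sites. It follows that $S$ and $S'$ have different labels, and $\TV(S,S')\ge1/3$.

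Apply Lemma \ref{lem:compete} with the slots as blocks. No window meets two slots, so $c=1$. Every triple is $(1/R)$-ordinary. We obtain $1/3\le8RH/(\sigma n)$, which is (\ref{eq:decoy}).

Every list below includes the two non-sites obtained by replacing the first or the last letter of $x$ with a spacer. A window which does not contain the whole slot misses one of these letters, so the corresponding decoy gives exactly the same window as $x$. It remains to handle the $s$ windows $[x]_a$.

\textbf{Part (a)}

Suppose that no offset separates $x$ from the non-sites. This includes the case $s=0$. For each $a$, the point $A([x]_a)$ then lies in the convex hull of the points $A([z]_a)$, where $z$ ranges over non-sites. By Carath\'eodory's theorem, it is a convex combination of at most $F+1$ of them. For any $u$, one of these has inner product at least $u\cdot A([x]_a)$. We obtain a decoy list with $R\le(F+1)s+2$, and (\ref{eq:decoy}) contradicts the hypothesis.

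\textbf{Part (b)}

Suppose that no slice scores $x$ above all non-sites. Add the all-spacer word to the list. It handles every offset and query with $u\cdot A([x]_a)\le0$.

If $[x]_a$ is not silent, then it activates exactly one filter $f$. Add a non-site $z$ with $W_f([z]_a)\ge W_f([x]_a)$. This window also activates $f$, and by exclusivity it activates no other filter. If $u\cdot A([x]_a)>0$, then $u_f>0$, and
$$u\cdot A([z]_a)=u_fA_f([z]_a)\ge u_fA_f([x]_a)=u\cdot A([x]_a).$$
We obtain a decoy list with $R\le s+3$, and (\ref{eq:decoy}) again gives a contradiction. \qed

\subsection{Proof of Corollary \ref{cor:mono}}

Every called word is a site by definition, and every site is called by Theorem \ref{thm:exact}(b). Fix a slice and a word which maximizes its score. Any called word can be changed into this maximizer one letter at a time without decreasing the score. All words along the way are called, so they are sites. Consecutive words differ in one letter, so they belong to the same motif. Hence the slice calls sites of at most one motif.

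Each motif is therefore a union of the sets called by slices. If the motif is $\{x\}$, then some slice calls only $x$, which makes $x$ its unique maximizer. If $w=k$, each filter has one slice. When there are as many filters as motifs, each motif must then be covered by exactly one filter. \qed

\subsection{Proof of Corollary \ref{cor:pool}}

Replace each pooled value of filter $f$ by a hard-attention head which returns $A_f$ at the sampled position. Its query is a large positive multiple of the $f$th coordinate vector, and its positional scores are sufficiently negative outside the pool. There are finitely many inputs, so these constants can be chosen such that, on every input, all heads return the correct maxima with probability at least $2/3$. This gives a $1$-stable network which recognizes the rule.

If no slice calls $x$, choose for each $f$ and $a$ a non-site $z$ with $A_f([z]_a)\ge A_f([x]_a)$. Together with the two decoys for partial windows, these form a decoy list for the queries above, with $R\le Fs+2$. Then (\ref{eq:decoy}) contradicts the hypothesis. \qed

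\subsection{Proof of Theorem \ref{thm:arbitrary}}

Let $v_1,\ldots,v_L$ be the distinct activation values of the filter. For a probability vector $p$ on these values, define
$$\Phi_p(u)=\sum_tp_te^{uv_t},\qquad o_p(u)=\Phi_p'(u)/\Phi_p(u).$$
Suppose that a segment of windows has activation frequencies $p$. A head restricted to this segment, with query $u$ and with the activation as its value, has mean output $o_p(u)$.

\textbf{Recovering the frequencies}

Fix $L^2$ distinct queries $u_i\in[0,1]$. For probability vectors $p$ and $q$, the function $\Phi_p'\Phi_q-\Phi_p\Phi_q'$ lies in the span of the functions $e^{u(v_t+v_{t'})}$. A non-zero element of this span has fewer than $L^2$ real zeros, by induction using Rolle's theorem. Its largest absolute value at the $u_i$ is thus a norm on the span. By finite dimensionality, this norm is equivalent to the supremum norm on $[0,1]$.

The functions $\Phi_p$ are uniformly bounded above and away from zero on $[0,1]$, and $\Phi_p(0)=1$. With constants depending only on the filter and the $u_i$, we get
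$$\max_i|o_p(u_i)-o_q(u_i)|\gtrsim\sup_{[0,1]}|o_p-o_q|\ge\sup_{[0,1]}|\ln\Phi_p-\ln\Phi_q|\gtrsim\sup_{[0,1]}|\Phi_p-\Phi_q|\gtrsim\Vert p-q\Vert_\infty.$$
The last step uses the linear independence of the functions $e^{uv_t}$.

\textbf{The network}

Divide the windows into $m$ non-empty segments of size at most $2\ell/m$, and give each segment one head for each $u_i$. Distinct frequency vectors of a segment differ by at least $m/(2\ell)$. Their vectors of mean outputs therefore differ, in some coordinate, by at least $\varepsilon=c_0m/\ell$ for a constant $c_0>0$.

Sufficiently negative positional scores restrict each head to its segment up to an error of $\varepsilon/8$. For large $C$, the Gaussian tail bound shows that all $L^2m$ noise terms are at most $\varepsilon/4$ in absolute value with probability at least $2/3$. On this event, the outputs determine the frequencies in every segment, including the frequency of $A(x)$. They therefore lie in one of two disjoint compact sets, according to the label. A ReLU MLP separates these sets by universal approximation. \qed

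\subsection{Proof of Theorem \ref{thm:random}}

We first show that a threshold set is dominated by its logo, uniformly in the weights.

\begin{lemma}
\label{lem:tilt}
If $T\subseteq\Sigma^w$ is a threshold set with logo $Q$, then
$$Q(\xi)\ge\frac{\eta}{4w}\cdot\frac{\mu(\xi)}{\mu(T)}\qquad\text{for all }\xi\in T.$$
\end{lemma}

\begin{proof}
If $\mu(T)\ge1/2$, then $Q=\mu$ and the claim is immediate. Otherwise, $Q(T)=1/2$, since the mass of $T$ is continuous in $\lambda$ and tends to 1 as $\lambda\to\infty$. Let $q$ be the minimum of $Q/\mu$ on $T$. This ratio increases with the score, so $Q\le q\mu$ outside $T$.

Let $E_t$ be the set of words outside $T$ which can be moved into $T$ by changing letter $t$. Grouping words by their other letters shows that $\mu(E_t)\le\mu(T)/\eta$.

Draw two independent words from $Q$, and change the first into the second from left to right. Each intermediate word has law $Q$. With probability $1/4$, the path starts in $T$ and ends outside it. In that case, for some $t$, the word after step $t$ lies in $E_t$. Hence $1/4\le\sum_tQ(E_t)\le wq\mu(T)/\eta$.
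\end{proof}

\textbf{Comparing windows}

Let $\xi$ be a non-collision with most active filter $f$, and let $Y\sim\mu$ be a window. Let $\rho$ and $\omega$ be the probabilities that $Y$ is silent and that $Y$ is a collision. We claim that every possible query $u$ satisfies
\begin{equation}
\label{eq:depth}
\E\min\big\{1,e^{u\cdot(A(Y)-A(\xi))}\big\}\ge e^{-2}\min\big\{\rho,\ \mu(W_f\ge W_f(\xi))-\omega\big\}.
\end{equation}
At a non-collision, the filters other than the most active one contribute at most 1 in absolute value to $u\cdot A$. If $u_fA_f(\xi)\le1$, then $u\cdot A(\xi)\le2$, and the silent windows give the bound.

Otherwise, $u_f>0$ and $A_f(\xi)>1/U$. A non-collision $Y$ with $W_f(Y)\ge W_f(\xi)$ then has $A_f(Y)>1/U$, so $f$ is its most active filter. Thus
$$u\cdot A(Y)\ge u_fA_f(\xi)-1\ge u\cdot A(\xi)-2,$$
and these windows give the bound.

\textbf{Part (a)}

A window meets at most $k+3w-3\le3b$ blocks. Put $\theta=24bH/(\sigma\delta n)$. Since $24e^2<178$, we have
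$$e^2\theta+1/n\le K/n\le\rho\le1.$$
Apply Lemma \ref{lem:compete} with $c=3b$ in each context, and average over contexts. The ordinary triples contribute at most $\delta$ to the effect. With probability at least $\gamma-2\delta$, the triple is therefore not ordinary and $S'$ has no collision.

On this event, (\ref{eq:ordinary}) fails for some window $\xi=S'_j$ which overlaps the instance. This window lies inside $B_i$, so $\tilde S_j\sim\mu$. Also, $\omega\le1/n$, because $S$ has at least $n$ windows with law $\mu$ and at most one collision on average. Since $\rho\ge e^2\theta$, inequality (\ref{eq:depth}) gives
$$\mu(W_f\ge W_f(\xi))<e^2\theta+\omega\le K/n$$
for the most active filter $f$ at $\xi$. Hence $\xi\in T_f$.

\textbf{Part (b)}

Each position belongs to at most $b$ of the sets $J_i$, so $\E\,\Att(S,J_i)\le bH/n$. Averaging (\ref{eq:two}) gives $\E\,\Att(S',J_i)\ge\sigma\gamma-bH/n$.

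\textbf{Part (c)}

In every context, the content of $B_i$ in $S'$ has the same law $\bar\nu$, namely $\nu$ with $w-1$ background letters on each side. With probability at least $\gamma-3\delta\ge\delta$, the instance satisfies (\ref{eq:info}) and one of the $b$ windows in this block is a hit. There are therefore a filter $f$, an offset, and a set $E$ of block contents with $\bar\nu(E)\ge\delta/(Fb)$, on which (\ref{eq:info}) holds and the window at that offset belongs to $T_f$.

Let $\bar P$ be $P$ padded with background to fill the block. Let $\bar Q$ be $Q_f$ placed at the chosen offset and padded in the same way. By (\ref{eq:info}), Lemma \ref{lem:tilt}, and $\mu(T_f)\le K/n$, every $\zeta\in E$ satisfies
$$\bar P(\zeta)\mu(\zeta)\ge e^{-I}\bar\nu(\zeta)^2,\qquad\bar Q(\zeta)\ge\frac{\eta n}{4wK}\,\mu(\zeta).$$
Consequently,
$$\sum_\zeta\sqrt{\bar P(\zeta)\bar Q(\zeta)}\ge e^{-I/2}\sqrt{\frac{\eta n}{4wK}}\cdot\frac{\delta}{Fb}.$$
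Both distributions are products, so the left side factors over columns. Taking logarithms gives
$$D(P,Q_f)\le I-\ln n+\ln\frac{4wKF^2b^2}{\eta\delta^2}.$$
Substituting the value of $K$ and using $w\le b$ gives (\ref{eq:main}). \qed

\subsection{Proof of Corollary \ref{cor:labels}}

Use all $n=\ell-k-2w+3$ positions whose blocks fit in the sequence. The omitted positions form a fraction $o(1)$, so insertion still changes $y$ by at least a constant $\gamma_0>0$ on average.

Let $N(S)$ count the sites of $M$ at candidate positions. The law of $S'$ has density $N/\E N$ with respect to $\mu$. Occurrences in disjoint intervals are independent, so $\mathrm{Var}(N)\le2kn\mu(M)$ and
$$\E(N/\E N)^2\le1+\frac{2k}{n\mu(M)}=O(k).$$
By Cauchy--Schwarz, $\E|\hat y(S')-y(S')|=o(1)$, and $S'$ contains a collision with probability $o(1)$. We also have $\E|\hat y(S)-y(S)|=o(1)$, so the effect is at least $\gamma_0-o(1)$.

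Take $\delta=\gamma_0/5$. Then $K/n=o(1)$, and Theorem \ref{thm:random} applies for large $\ell$. By Lemma \ref{lem:tilt}, condition (\ref{eq:info}) holds with
$$I=\ln\frac{4k}{\eta\mu(M)}\le\ln n+O(\log\log\ell).$$
The claim follows from (\ref{eq:main}). \qed

\subsection{Proof of Theorem \ref{thm:tight}}

\textbf{The filter}

Let $x=\texttt{CA}^{k-1}$, and let the bias be $\beta\ge1$. In the first $k-r$ columns, give weight 0 to the letter of $x$ and weight $-(\beta+r)$ to the other letters. In the last $r$ columns, give weight 0 to \texttt{A} and weight 1 to the other letters.

Call a window a \textit{partial match} if its first $k-r$ letters agree with $x$. A partial match with $t$ mismatches has activation $\beta+t$, and every other window is silent. Thus $x$ is the unique window with the \textit{smallest} positive activation.

In any alignment, at least $r-1$ of the \texttt{A}s in $x$ meet either padding or one of the last $r$ columns. For $\lambda\ge0$, each such column gives \texttt{A} probability at most $1/4$. All other columns contribute non-negative terms, so $D(P,Q)\ge(r-1)\ln4$.

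A single filter has no collisions, and the silent probability is $1-4^{r-k}$. For both budgets, $K/n\to0$ because $r\le k/2$. It remains to construct syntax builders with effect at least $0.9$.

\textbf{The background}

There are at most $2n$ windows, so $S$ contains $x$ with probability at most $1/128$. The letter \texttt{C} occurs in $x$ only at the start. Hence any other occurrence of $x$ in $S'$ is disjoint from the instance, and one exists with probability at most $1/128$. For the same reason, the first $k-r$ letters of any other partial match are disjoint from the instance. Each other window is thus a partial match with probability at most $4^{r-k}$.

\textbf{Part (a)}

Take $\beta=1$. Divide the windows into at most $3\cdot4^r$ segments of size at most $4^{k-r-4}$. For each segment, use one head whose mean output is within $1/8$ of the largest activation in that segment. The values have diameter $r+1$. With $\sigma$ a small multiple of $r^{-3/2}$, all noise terms are at most $1/4$ in absolute value with probability at least $0.99$.

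Predict 1 if some output rounds to 1. When the noise is this small, a positive prediction on $S$ requires an occurrence of $x$. On $S'$, the prediction is positive unless the segment of the instance contains another partial match, which has probability at most $1/256$. The effect is at least $1-1/128-1/256-0.02>0.9$.

\textbf{Part (b)}

Take $2^\beta\ge20n$ and $z=7^r$. Use one head with query $\ln2$, positional score $\ln(2^\beta z)$ at the first window, and positional score 0 elsewhere. Its value is 1 at the first window and 0 elsewhere.

Let $Z$ be the sum of $2^t$ over all partial matches, where $t$ counts mismatches. Then $Z$ has the same parity as the number of occurrences of $x$. If the first window is silent, the mean output is
$$\frac{z}{z+Z+\varepsilon},\qquad0\le\varepsilon\le0.1,$$
where $\varepsilon$ accounts for the other silent windows.

A background window contributes $4^{r-k}(7/4)^r=z4^{-k}$ to $Z$ on average. By Markov's inequality, the windows which do not meet an inserted instance contribute less than $z$ in total with probability at least $127/128$. The instance contributes 1. The first window, and all other windows which meet the instance, are silent with probability $1-o(1)$. Thus, on both $S$ and $S'$, the formula holds with an integer $Z\le z$ with probability at least $127/128-o(1)$.

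The mean outputs for distinct integers $Z\in[0,z]$ differ by at least $0.9z/(2z+0.1)^2>1/(10z)$. With $\sigma=1/(100z)$, the noise is at most $1/(20z)$ in absolute value with probability at least $0.999$, and then the output determines $Z$. Predict 1 if $Z$ is odd. The effect is at least $1-4/128-0.002-o(1)>0.9$.

In both parts, the decision on the stated events separates two disjoint compact sets of head outputs, so it is realized by a ReLU MLP. \qed

\end{document}
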